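# Provably Hard Partial-Label Learning: Only Singleton Candidate Sets Count

Claude

*Autonomous unpublished manuscript*

## Abstract

In *partial-label learning* (PLL), a training instance comes with a set of candidates that contains its label. Feng et al. (2020) drew this set uniformly and gave two consistent methods that accept any network and optimizer. We ask what can be guaranteed when training must take polynomial time. With $k$ classes, a trivial method keeps only the singleton candidate sets and needs $2^{k-1}-1$ times as much data as supervised learning. Assuming that low-noise learning parity with noise is hard, we prove that this method is optimal in the worst case, including the constant. We construct a class whose optimal efficient, distribution-free error from $m$ examples is asymptotically $D/m$ with ordinary labels and $(2^{k-1}-1)D/m$ with uniform partial labels, both capped at the error of random guessing. Here $D$ does not depend on $k$. The lower bound extends to instance-dependent and interactive labeling. In particular, choosing one yes/no question per instance reduces the factor to $k$, and no efficient adaptive choice reduces it below $k-1$.

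## 1 Introduction

Weakly supervised learning trades the quality of labels for their cost. To judge this trade, one needs to know how many weak labels replace an ordinary label. The answer may depend on how much computation the learner is allowed.

This paper studies the question for *partial-label learning* (PLL), in which each label is hidden in a set of candidates. Early theory established consistency and learnability under a small ambiguity degree [9, 19]. Feng et al. [13] introduced an explicit generation model, in which the candidate set is uniform among the $2^{k-1}-1$ proper subsets containing the label. They derived a risk-consistent (RC) method and a classifier-consistent (CC) method, both compatible with arbitrary models and stochastic optimizers. Their error bounds concern exact empirical risk minimizers.

The uniform model appears computationally benign. It is known to the learner, it never omits the correct label, and it excludes each wrong label at least half the time. Moreover, Fotakis et al. [14] showed that every statistical query learner transfers to such data with overhead polynomial in $k$. For a general efficient learner, however, the obvious transfer is to wait for singleton candidate sets, at a cost exponential in $k$.

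We show that this cost is unavoidable. Under a standard cryptographic assumption, we obtain the following results.

- **The exact price of the uniform model.** On one class, efficient learners need $(1\pm o(1))(2^{k-1}-1)$ partial labels per ordinary label. The factor is $3$ for three classes and $511$ for ten. On the same class, the exact CC minimizer has an error bound independent of $k$.
- **A super-polynomial separation.** When $k$ grows faster than the logarithm of the input length, the class is efficiently learnable from ordinary labels under every distribution. Yet every efficient PLL method has worst-case error $1-o(1)$. Thus the transfer theorem of [14] cannot be extended to all efficient learners.
- **The limit of better labeling systems.** The same class is hard for every efficient proper labeling system, even one that inspects the instance and adapts to earlier answers. The lower bound is determined by how often the system reveals a label completely.

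## 2 Formulations

This section fixes notation and reviews the closest earlier work.

**Learning with Ordinary Labels.** Let $n$ be a size parameter, and let the number of examples $m\ge1$ be polynomially bounded in $n$. Instances are bit strings of length $\mathrm{poly}(n)$, drawn independently from an arbitrary distribution. Their labels are $y=h^\star(x)\in[k]$, where $h^\star$ belongs to a known class. The risk of a classifier is $R(h)=\Pr[h(x)\ne h^\star(x)]$.

An *efficient* algorithm is a family of randomized circuits of size $\mathrm{poly}(n)$, and an efficient learner outputs its classifier as a circuit. A quantity is *negligible* if it is $n^{-\omega(1)}$. All statements are for sufficiently large $n$. Biased coins and dice are implemented with fair bits to accuracy $2^{-n}$, and we ignore the resulting negligible errors.

**Learning with Partial Labels.** The learner observes a set $Y\ni y$ in place of $y$. The uniform model of [13] is
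$$
p(Y\mid x,y)=\frac{\mathbb I[y\in Y]}{2^{k-1}-1},\qquad Y\subsetneq[k].\tag{1}
$$
Up to an additive constant, CC minimizes
$$
\widehat R_{\rm cc}(f)=-\frac1m\sum_{o=1}^m\log\sum_{j\in Y_o}\mathrm{softmax}_j(f(x_o)).\tag{2}
$$
Wu et al. [22] generalized Eq. (1) to *proper* models, in which a set is equally likely under each label it contains. Independent flipping of wrong labels (cf. [20]) is another proper model.

**Learning with Limited Computation.** Diakonikolas et al. [11] proved a statistical query lower bound for linear classifiers with specially constructed candidate sets. A related bound holds for singular label-noise matrices [12]. By [14], no super-polynomial loss of this kind occurs for statistical query learners under Eq. (1).

Parities give the classical conjectured separation between clean and noisy labels [6, 18]. That example does not settle our question, since Eq. (1) preserves polynomial-time learnability for every fixed $k$. We are not aware of an earlier result determining the computational price of Eq. (1), or showing it to be exponential in $k$.

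We rely on learning parity with noise (LPN).

**Assumption 1.** *There is a constant $\alpha\in(1/2,1)$ with the following property. Let $\tau=n^{-\alpha}$ and let $s\in\mathbb F_2^n$ be uniform. No efficient algorithm has non-negligible advantage in distinguishing uniform strings from polynomially many independent samples $(a,\,a\cdot s+e)$, where $a$ is uniform and $e\sim\mathrm{Ber}(\tau)$.*

This noise rate is below the rate $n^{-1/2}$ used in [1], but no polynomial-time attack is known even at rate $(\log^2n)/n$ (see [16]). Assumption 1 implies one-way functions, and hence a pseudorandom generator $G$ with $n$-bit seeds and any polynomial output length [5, 17].

## 3 Data Generation Model

Throughout, set
$$
L=\lfloor n^{(2\alpha-1)/16}\rfloor,\quad r=L^2,\quad N=nL^3,\quad \eta=3L\tau,\quad t=\Big\lceil\frac{N+4n}{r-L}\Big\rceil,\quad D=Lt.
$$
Then $D=(1+O(1/L))\,nL^2$. The number of classes may be constant or may grow, subject to $2\le k\le L$.

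### 3.1 Labeling Systems

Feng et al. motivate Eq. (1) by a labeler who answers one random yes/no question about each instance. We allow a much wider family of procedures.

Instances arrive one at a time and are not revisited. The *history* consists of the earlier instances, their candidate sets, and a random tape shared with the learner. A *labeling system* draws $Y$ from the history, the current pair $(x,y)$, and fresh coins. It is *proper* if
$$
\Pr[Y\mid \text{history},x,y]=c(Y)\,\mathbb I[y\in Y],\tag{3}
$$
where $c$ may depend on the history and on $x$, but not on $y$. Some such restriction is needed, since the set $\{y,y+1\}$ would reveal $y$.

A system has *singleton rate at most $\pi$* if, for every history, every $x$, and every $E\subseteq\{2,\dots,k\}$,
$$
\frac1{k-1}\sum_{j\ge2,\ j\notin E}\Pr\big[Y\subseteq E\cup\{j\}\mid \text{history},x,y=j\big]\le\pi L^{|E|}.\tag{4}
$$
For $E=\emptyset$, the left side is the average probability of a singleton. The other inequalities hold automatically when $\pi\ge1/L$. Label $1$ is omitted because it will serve as a default label.

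**Theorem 1.** *The following systems are proper and satisfy Eq. (4) with the stated $\pi$.*

| | Labeling system | $\pi$ |
|---|---|---|
| (a) | Ordinary labels | $1$ |
| (b) | The uniform model (1) | $1/(2^{k-1}-1)$ |
| (c) | Each wrong label is included independently with probability $\phi\le1-1/L$ | $(1-\phi)^{k-1}$ |
| (d) | After seeing $x$, the learner partitions $[k]$ into at most $g$ cells, $2\le g<k$, and is told the cell containing $y$ | $(g-1)/(k-1)$ |

The proof is in Appendix A.1.

### 3.2 Partially Labeled Data Distribution

Consider the binary tree of depth $L$, with nodes written as bit strings. A key $K\in\{0,1\}^n$ is assigned to the root. At an internal node $v$ with key $K_v$, read
$$
(K_{v0},K_{v1},\sigma_v)\in\mathbb F_2^n\times\mathbb F_2^n\times\mathbb F_2^N
$$
from $G(K_v)$. The *secret* of $v$ is $s_v=(\sigma_v,K_{v0})\in\mathbb F_2^{N+n}$.

At a leaf $i$, use $G(K_i)$ as the coins for the following draws. First draw a uniform label $y_i\in[k]$. Then, for every node $v$ such that $v1$ is a prefix of $i$, form a *table* with one *entry* $(A_{ivj},b_{ivj})$ for each $j=2,\dots,k$:
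$$
A_{ivj}=\widetilde A_{ivj}+\Phi(i),\qquad b_{ivj}=A_{ivj}s_v+e_{ivj}.\tag{5}
$$
Here $\widetilde A_{ivj}\in\mathbb F_2^{r\times(N+n)}$ is uniform. The noise is $e_{ivj}=0$ if $j=y_i$, and $e_{ivj}\sim\mathrm{Ber}(\eta)^r$ otherwise. The fixed map $\Phi$ comes from the following lemma, proved in Appendix A.2.

**Lemma 1.** *There is a map $\Phi$, with polynomial description length and evaluation time, such that the following holds. For every $K$, every $v$, and every $t$ distinct leaves $i$ below $v1$ with $y_i\ne1$, the stacked matrices $A_{ivy_i}$ have rank $N+n$.*

The *valid instance* $x_i$ consists of a leading bit $1$, the index $i$, the description of $\Phi$, and the tables of $i$, padded to a common length. Define
$$
h_K(x)=\begin{cases}y_i&\text{if }x=x_i\text{ for some leaf }i,\\ 1&\text{otherwise,}\end{cases}
\qquad \mathcal H=\{h_K:K\in\{0,1\}^n\}.
$$
Each $h_K$ is computed by a polynomial-size circuit, and hence by a polynomial-size ReLU network. Partially labeled data are obtained by applying a labeling system to $(x,h_K(x))$.

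### 3.3 Motivation

An ordinary label points to an entry that is certainly noiseless. Thus $t$ labeled leaves below $v1$ reveal $s_v$, and with it every label below $v0$. A set with two or more candidates certifies at most that one of several entries is noiseless. We show that this weaker information can be simulated from LPN samples.

The tree prevents circular reasoning: the labels that protect a key are never derived from that key. This arrangement comes from Blum's one-way sequences [4], which build on [15] and are also used in [8]. Encoding a key across many labels goes back to Decatur et al. [10].

Two further difficulties arise. First, the noise in a table is dependent given $Y$, and some noise patterns are impossible. Such constraints can make LPN easy [2], and the reductions for dependent noise in [3, 16] treat other distributions. We use signed weights, in the spirit of unbiased loss correction [21], and show that their average over a non-singleton set is rarely negative.

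Second, an interactive learner chooses which entry to test after seeing the table. Our simulator therefore rewinds the interaction and draws noiseless equations from a hidden subspace. Only the equations kept in the final transcript use up its dimension, which is what preserves the exact constant. Hidden random subspaces are familiar from leakage-resilient cryptography [7].

## 4 Optimal Efficient Methods

In this section, we give upper bounds for $\mathcal H$ and then a matching lower bound.

### 4.1 Consistent Methods

Statistically, the uniform model causes little difficulty.

**Theorem 2.** *Let $f^K_j(x)=n\,\mathbb I[j=h_K(x)]$. Under Eq. (1), for every target in $\mathcal H$ and every instance distribution, any minimizer $f^{\widehat K}$ of Eq. (2) over $\{f^K\}$ satisfies $\mathbb E R(h_{\widehat K})\le 2n/m$.*

The proof is in Appendix B.1. The following method runs in polynomial time.

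**Algorithm 1 (Singleton method).**

1. Keep the examples whose candidate set is $\{y\}$ with $y\neq1$. Let $I$ be the set of their leaves.
2. Call $v$ *solved* if at least $t$ leaves of $I$ lie below $v1$. For each solved $v$, recover $s_v$ by Gaussian elimination.
3. Given a test instance $x$ with index $i$, reconstruct $(x_i,y_i)$ if $i\in I$ or if $i$ lies below $v0$ for a solved $v$. Predict $y_i$ if this reconstruction is available and $x=x_i$. Otherwise predict $1$.

**Theorem 3.** *For each system in Theorem 1, with suitable questions in case (d), Algorithm 1 satisfies*
$$
\mathbb E R(\widehat h)\le\frac{D}{\pi(m+1)}
$$
*for every target in $\mathcal H$ and every instance distribution.*

The proof is in Appendix B.2.

### 4.2 Lower Bound

**Theorem 4.** *Suppose Assumption 1 holds. Consider any efficient proper labeling system with singleton rate at most $\pi=\pi(n)\in(0,1]$, and any efficient learner that uses $m$ examples. There are a target in $\mathcal H$ and an instance distribution for which*
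$$
\mathbb E R(\widehat h)\ge\big(1-O(L^{-1/2})\big)\min\Big\{1-\frac1k,\ \frac{D}{\pi m}\Big\}.
$$

The proof is in Appendix C. Random guessing has expected risk $1-1/k$, so Theorems 1, 3 and 4 determine the whole learning curve.

**Corollary 5.** *Under Assumption 1, for each system in Theorem 1, the optimal worst-case expected risk of efficient learners on $\mathcal H$ is*
$$
(1\pm o(1))\min\{1-1/k,\ D/(\pi m)\}.
$$
*In particular, if $k=\omega(\log n)$, then $D/\varepsilon$ ordinary labels suffice for expected risk $\varepsilon$. Under Eq. (1), every efficient learner has worst-case expected risk $1-o(1)$.*

**Theoretical Comparison Between Labeling Systems.** For any class, keeping the singletons among $m$ examples from Eq. (1) yields $\mathrm{Bin}(m,1/(2^{k-1}-1))$ independent ordinary examples. Corollary 5 shows that no general efficient method improves on this exchange rate. It applies to RC and CC with any polynomial-size network and any polynomial-time optimizer. It does not contradict bounds for exact minimizers, such as Theorem 2.

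The labeling system itself can be improved. Asking whether the label equals a uniformly random class gives an ordinary example with probability $1/k$. For $k\ge3$, case (d) with $g=2$ shows that no efficient adaptive choice of one yes/no question per instance achieves a factor below $k-1$.

## 5 Conclusion

We determined the worst-case computational price of uniform partial labels to be $2^{k-1}-1$, and extended the lower bound to interactive proper labeling systems. The results are conditional on LPN, and the hard class is a cryptographic construction. They do not predict poor performance on the usual benchmarks. They show that any polynomial-time guarantee improving on the singleton method must use more about the model class than its efficient learnability from ordinary labels.

## Broader Impact

This work is theoretical. It may help in comparing annotation schemes by their computational cost as well as their information content. It is not a privacy guarantee for partially labeled data, since it concerns one specially designed class.

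## A Proofs for the Data Generation Model

### A.1 Proof of Theorem 1

Case (a) is immediate.

Case (b) is proper by Eq. (1). At most $2^{|E|}$ sets $Y$ satisfy $j\in Y\subseteq E\cup\{j\}$, and each has probability $\pi$.

In case (c), take $c(Y)=\phi^{|Y|-1}(1-\phi)^{k-|Y|}$. Each probability in Eq. (4) equals $(1-\phi)^{k-1-|E|}\le\pi L^{|E|}$.

In case (d), the partition is determined by the history and $x$. Take $c$ to be the indicator of its cells. Since $g<k$, at most $g-1$ cells are singletons, which gives Eq. (4) for $E=\emptyset$. The remaining inequalities follow from $\pi\ge1/L$. ∎

### A.2 Proof of Lemma 1

Let $\Phi$ be a uniformly random polynomial of degree less than $t$ over the field with $2^{r(N+n)}$ elements. Its values at any $t$ distinct leaves are independent uniform matrices. The labels $y_i$ and the matrices $\widetilde A_{ivj}$ do not depend on $\Phi$.

Fix $K$, the leaves, the node, and a nonzero vector. The stacked matrix annihilates this vector with probability $2^{-rt}$. Given the leaves, there are at most $L$ choices of node. A union bound gives failure probability at most
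$$
2^n\cdot2^{Lt}\cdot L\cdot2^{N+n}\cdot2^{-rt}\le L2^{-2n}<1.\qquad∎
$$

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 2

The loss of an example in Eq. (2) lies in $[0,ke^{-n}]$ if $h_K(x)\in Y$. Otherwise it is at least $n-\ln k$. Since $mke^{-n}<n-\ln k$, every minimizer satisfies $h_{\widehat K}(x_o)\in Y_o$ for all $o$.

Under Eq. (1), each wrong label is excluded with probability $2^{k-2}/(2^{k-1}-1)>1/2$. A union bound over the keys gives $\Pr[R(h_{\widehat K})>\varepsilon]\le2^ne^{-\varepsilon m/2}$. Integrating, the expected risk is at most $2(n\ln2+1)/m\le2n/m$. ∎

### B.2 Proof of Theorem 3

A kept example has a label other than $1$, so it is valid. By Lemma 1, Step 2 recovers the correct secrets.

Suppose $i$ lies below $v0$ for a solved $v$. The key $K_{v0}$ gives $K_i$ and all secrets in the subtree of $v0$. Every other table of $i$ belongs to a node $u$ such that $u1$ is a prefix of $v$, and such a node is also solved. The map $\Phi$ can be read from any kept example. Thus Step 3 can reconstruct $(x_i,y_i)$. It errs only on valid instances with $y_i\neq1$ for which reconstruction is unavailable.

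Now take $m+1$ ordinary examples. Call one *critical* if the algorithm misclassifies it when trained on the other $m$. Critical examples have distinct leaves and labels other than $1$.

Let $i$ be the leftmost critical leaf, if there is one. Every leaf to its right lies below $v1$ for one of the at most $L$ nodes $v$ with $v0$ a prefix of $i$. None of these nodes is solved when $i$ is left out. Hence there are at most $1+L(t-1)\le D$ critical examples. By exchangeability, the expected risk with $m$ ordinary examples is at most $D/(m+1)$.

In cases (a)–(c), each example is a singleton with probability $\pi$, independently of $(x,y)$. In case (d), choose $g-1$ of the labels $2,\dots,k$ uniformly as singleton cells, and put all other labels in one cell. The algorithm ignores label $1$. So in every case its output is distributed as if it had received $m'\sim\mathrm{Bin}(m,\pi)$ ordinary examples. Finally, $\mathbb E[1/(m'+1)]\le1/(\pi(m+1))$. ∎

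## C Proof of Theorem 4

### C.1 The Hard Distribution and the Hybrid Argument

Let $J=L-\lceil\sqrt L\rceil$. For $l\in[J]$, *block* $l$ consists of the leaves with prefix $0^{l-1}1$. A *hard instance* is $x_i$, where $i$ is a uniform leaf of a uniform block. The instance distribution outputs a hard instance with probability
$$
p=\min\Big\{1,\ \frac{(1-3/\sqrt L)\,nL^2}{(1-1/k)\,\pi m}\Big\},
$$
and otherwise outputs the all-zero string, which is invalid.

Consider the following experiment. Draw $K$ uniformly and run $m$ training steps. Then run a *test step*, which draws a hard instance and reveals $Y=\{y\}$. This step also satisfies Eq. (3). The learner *succeeds* if its classifier, computed from the training steps, predicts the test label. Success is an efficient test on the transcript. We prove
$$
\Pr[\text{success}]\le1/k+O(1/L).\tag{6}
$$
The expected risk, averaged over $K$, is then at least $p\,(1-1/k-O(1/L))$. This gives Theorem 4.

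Put
$$
B=\frac{(1-1/\sqrt L)\,nL}{(1-1/k)\,\pi},\qquad\text{so that}\qquad \frac{nL}2\le B\le\frac{2nL}\pi.
$$
The expected number of training instances in a block is $pm/J\le(1-\frac1{2\sqrt L})B$. By a Chernoff bound, every block receives at most $B$ of them, except with probability $e^{-\Omega(n)}$. Every block has at least $2^{\sqrt L}$ leaves, so all sampled leaves are distinct except with negligible probability.

Fix the positions of the hard instances and a sequence of leaves with these two properties. These choices are independent of $K$. For an internal node $v$, let $m_v$ be the number of training leaves below $v1$. The subtree of $v1$ meets at most one block, and each leaf has at most $L$ tables. Hence
$$
m_v\le B,\qquad \sum_v m_v\le LJB\le2nL^3/\pi.\tag{7}
$$

We modify the experiment by calling the following procedure at the root. It skips nodes that have no sampled leaf below them, so it makes polynomially many changes.

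**Process$(v)$.**

1. Replace $G(K_v)$ by a uniform string. If $v$ is a leaf, return.
2. Call Process$(v1)$.
3. Replace the vectors $b_{ivj}$ of all sampled leaves $i$ below $v1$ by independent uniform vectors.
4. Call Process$(v0)$.

When Process$(v)$ begins, $K_v$ is a fresh uniform string that enters the experiment only through $G(K_v)$. This is clear for the root and for right children. The key $K_{v0}$ of a left child also occurs in $s_v$, but Step 3 has removed every use of $s_v$. Each Step 1 therefore changes the success probability negligibly. Step 3 is covered by the next lemma, proved in Appendix C.3.

**Lemma 2.** *Step 3 at node $v$ changes the success probability by at most $O(m_v\pi L^{12}\tau^2)$ plus a negligible amount.*

The negligible terms are uniform over nodes and leaf sequences, because our assumption is against circuits. By Eq. (7), the other terms sum to
$$
O(nL^{15}\tau^2)=O(L^{15}n^{1-2\alpha})=O(1/L).
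$$
In the final experiment, the test label is uniform and independent of the test instance and the training steps. The success probability there is $1/k$, which proves Eq. (6). ∎

### C.2 A Hidden Matrix Lemma

Let $q=nL-3n$, so that $qr=N-3nr$.

**Lemma 3.** *Let $\ell\le n+1$. Consider a process with $T=\mathrm{poly}(n)$ steps, in which the outcome of a step may be marked with a pair $(A,C)\in\mathbb F_2^{r\times N}\times\mathbb F_2^{r\times\ell}$. Assume:*

- *given any past, each fixed $A$ occurs in the next mark with probability at most $2^{-rN}$;*
- *the probability of at least $q$ marks is negligible.*

*Define a tilted process as follows. Draw a uniform $H\in\mathbb F_2^{N\times\ell}$ once. At each step, multiply the probability of each marked outcome by $X=2^{\ell r}\,\mathbb I[AH=C]$, and divide all probabilities by the resulting total mass $Z$ (halting if $Z=0$).*

*Then the paths of the two processes have negligible total variation distance. Moreover, $Z\ge1/2$ throughout the tilted process, except with negligible probability.*

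*Proof.* Put $\epsilon=2^{-n}$. Call a partial path *regular* if the rows of all its marked matrices $A$ are linearly independent. Say that $H$ *fits* the path if $AH=C$ for all its marks. A uniform $H$ fits a regular path with $h$ rows with probability exactly $2^{-\ell h}$.

Fix a regular partial path with fewer than $q$ marks and $h$ rows. Let $H$ be uniform among the matrices that fit it. Set $X=1$ on unmarked outcomes, so that $Z$ is the mean of $X$ over the next outcome of the original process. Then
$$
\mathbb E_H(Z-1)^2=\mathbb E[(X-1)(X'-1)],
$$
where $X$ and $X'$ come from two independent next outcomes.

A pair contributes zero if either outcome is unmarked. It also contributes zero if its $2r$ rows and the $h$ earlier rows are jointly independent, since $X$ and $X'$ are then independent with mean one. By the first hypothesis, the remaining pairs have probability at most $2^{h+2r-N}$. Therefore
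$$
\mathbb E_H(Z-1)^2\le2^{2\ell r+h+2r-N}\le2^{(3-n)r}\le\epsilon^3.\tag{8}
$$

Call a tilted step *good* if $|Z-1|\le\epsilon$ and the path remains regular. Let $P$ denote the original law. For every regular partial path $\gamma$ and every matrix $H_0$, multiplying the transition probabilities gives
$$
\Pr_{\rm tilt}[H=H_0,\ \gamma,\ \text{all its steps good}]\le(1-\epsilon)^{-T}P(\gamma)\,\Pr[H=H_0\mid H\text{ fits }\gamma].\tag{9}
$$
Note that $(1-\epsilon)^{-T}\le2$.

We bound the probability that a given step is the first one that is not good, with fewer than $q$ marks before it. By Eqs. (8) and (9) and Markov's inequality, the case $|Z-1|>\epsilon$ has probability at most $2\epsilon$. If $|Z-1|\le\epsilon$, regularity is lost with probability at most $2^{\ell r}2^{h+r-N}/(1-\epsilon)\le\epsilon$.

By Eq. (9) and the second hypothesis, reaching a $q$-th mark through good steps also has negligible probability. So all steps are good except with negligible probability.

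Finally, sum Eq. (9) over $H_0$ for complete paths. Outside a negligible event, the tilted law is pointwise at most $(1-\epsilon)^{-T}P$. This proves the total variation bound. ∎

### C.3 Proof of Lemma 2

**The two experiments.** Let $\mathsf E_1$ and $\mathsf E_0$ be the experiments just before and just after Step 3 at $v$. A *$v$-step* is a step whose leaf lies below $v1$.

Process$(v1)$ has finished and the leaves are distinct, so each $v$-step uses fresh uniform coins. Its tables for nodes in the subtree of $v1$ are uniform. Its tables for proper ancestors of $v$ still follow Eq. (5). Its table for $v$ follows Eq. (5) in $\mathsf E_1$ and is uniform in $\mathsf E_0$. The vector $\sigma_v$ is uniform and is used nowhere else.

Let $\xi$ collect the shared tape and all other keys, secrets and replacement strings, excluding the fresh coins of the $v$-steps. It includes $K_{v0}$. It is efficiently samplable and independent of $\sigma_v$, and we condition on it.

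In a $v$-step, let $e_j$ be the noise of entry $j$ in the table for $v$. Let $e_j^\circ$ be the concatenated noise of entry $j$ in the ancestor tables, regarded as zero if there are none. For $j\neq y$, write $\beta=\Pr[e_j=0]$ and $\beta^\circ=\Pr[e_j^\circ=0]$. Setting $\rho=Lr\eta$, we have
$$
\beta\beta^\circ\ge1-\rho,\qquad \rho L^2=3L^6\tau=O(1/L).
$$
The *outcome* of the step is $(x,Y,e^\circ)$.

Define the *reference law* of a $v$-step by omitting the rule that sets the noise of entry $y$ to zero. Under this law, $y$ is uniform and independent of the instance and all noise. The true law has density $\psi_y$ with respect to it, where $\psi_1=1$ and, for $j\ge2$,
$$
\psi_j=\frac{\mathbb I[e_j^\circ=0,\ e_j=0]}{\beta^\circ\beta}\ \text{ in }\mathsf E_1,\qquad
\psi_j=\frac{\mathbb I[e_j^\circ=0]}{\beta^\circ}\ \text{ in }\mathsf E_0.
$$
By Eq. (3), under the reference law $y$ is uniform on $Y$ given the instance, the noise and $Y$. After summing out $y$, the true law therefore has density
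$$
\frac1{|Y|}\sum_{j\in Y}\psi_j.\tag{10}
$$

**Few steps are resolved.** Call an outcome *resolved* if $1\notin Y$ and exactly one $j\in Y$ has $e_j^\circ=0$. Under the true law, this $j$ is $y$.

Let $E=\{j\ge2:e_j^\circ\ne0\}$. For $j\ge2$, we have $\psi_j\le\mathbb I[j\notin E]/(1-\rho)$. Given $\sigma_v$ and any past, Eq. (4) shows that a training $v$-step is resolved with probability at most
$$
\frac{(k-1)\pi}{k(1-\rho)}\,\mathbb E_{\rm ref}L^{|E|}\le\Big(1-\frac1k\Big)\pi\,\frac{(1+\rho L)^k}{1-\rho}=\Big(1-\frac1k\Big)\pi\,(1+O(1/L)).
$$
There are at most $B$ such steps. The number resolved is thus dominated by a binomial variable with mean at most $(1-L^{-1/2}+O(1/L))\,nL$. The test step adds at most one. Since $q=(1-3/L)nL$, a Chernoff bound gives, in both experiments,
$$
\Pr[\text{at least }q\text{ resolved steps}]\le e^{-\Omega(n)}.\tag{11}
$$

**The simulator.** The simulator receives samples $(a',b')$ that are either LPN samples with secret $s$ or uniform. It draws $\xi$, a uniform $M\in\mathbb F_2^{N\times n}$, and a uniform $\sigma^*\in\mathbb F_2^N$. It aborts if $\operatorname{rank}M<n$, which has negligible probability.

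Write $\widehat A$ for the first $N$ columns of a matrix $A$ and $A^+$ for the rest. Put $s^*=(\sigma^*,K_{v0})$ and $\eta'=(\eta-\tau)/(1-2\tau)$. The simulator makes two kinds of entries, both with $A^+$ uniform.

- *Noisy entry.* Stack $r$ fresh samples as $(A',b')$. Draw $\widehat A$ uniformly subject to $\widehat AM=A'$, and draw $z\sim\mathrm{Ber}(\eta')^r$. Output $(A,\ b'+As^*+z)$.
- *Exact entry.* Draw $\widehat A$ uniformly subject to $\widehat AM=0$. Output $(A,\ As^*)$.

In the LPN case, set $\sigma_v=\sigma^*+Ms$. This vector is uniform and independent of $M$. A noisy entry then has a uniform matrix and equals $(A,As_v+e)$, where $e=e'+z\sim\mathrm{Ber}(\eta)^r$ and $e'$ is the LPN noise. An exact entry equals $(A,As_v)$. In the uniform case, a noisy entry is uniform and independent of $z$, $M$ and $\sigma^*$.

Define
$$
\theta=\frac{\tau(1-\eta')}{(1-\tau)\eta'},\qquad w(z)=(-\theta)^{|z|},\qquad \bar w=\mathbb E\,w(z)=(1-\eta'-\theta\eta')^r,\qquad \lambda=\beta^\circ\bar w,
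$$
where $|z|$ is the Hamming weight. Since $\eta-\tau\le\eta'\le\eta$, we have $\theta\le1/(2L)$ and $1/2\le\lambda\le1$.

Steps other than $v$-steps are simulated exactly from $\xi$. In a $v$-step, the simulator runs independent trials from the same history and keeps the first accepted outcome. It aborts after $n$ rejections. Each trial has one of the following types, chosen by a fair coin. In both types, the simulator generates the tables of the other nodes itself.

- *Type I.* Draw $y$ uniformly, and reject if $y=1$. Generate the other tables from the true law given $y$. In the table for $v$, use an exact entry at $y$ and noisy entries elsewhere. Draw $Y$. Accept with probability $\lambda$ if the outcome is resolved, and reject otherwise.
- *Type II.* Generate the other tables from the reference law. In the table for $v$, use only noisy entries, with added noise $z_2,\dots,z_k$. Draw an independent uniform $y$, and then $Y$. Reject if the outcome is resolved. Otherwise accept with probability $\max\{W,0\}$, where
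$$
W=\frac1{|Y|}\sum_{j\in Y}\omega_j,\qquad \omega_1=\lambda,\qquad \omega_j=\mathbb I[e_j^\circ=0]\,w(z_j)\quad(j\ge2).
$$

Note that $|W|\le1$. We compare the simulator with $\mathsf E_1$ in the LPN case and with $\mathsf E_0$ in the uniform case. Let $P^{\rm res}$ and $P^{\rm unres}$ be the restrictions of the corresponding true step law to resolved and unresolved outcomes.

**Type II trials.** In the LPN case, a single coordinate satisfies
$$
\mathbb E\big[(-\theta)^z\,\mathbb I[e'+z=1]\big]=\tau(1-\eta')-\theta(1-\tau)\eta'=0.
$$
The coordinates are independent, so $\mathbb E[w(z_j)\mid e_j]$ vanishes when $e_j\ne0$. Its mean is $\bar w$, so it equals $(\bar w/\beta)\,\mathbb I[e_j=0]$. The outcome depends on $z_j$ only through $e_j$. In the uniform case, $z_j$ is independent of the outcome.

In either case, the conditional mean of $\omega_j$ is $\lambda\psi_j$, given the outcome and, in the LPN case, the noise $e$. By Eq. (10), weighting unresolved outcomes by the signed quantity $W$ gives exactly $\lambda P^{\rm unres}$. The measure actually accepted is therefore $\lambda P^{\rm unres}+\Delta$, where $\Delta\ge0$ has total mass
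$$
|\Delta|\le\Pr[W<0\text{ and the outcome is unresolved}].
$$

Let $F=\{j\ge2:e_j^\circ\ne0\text{ or }z_j\ne0\}$. Each $j$ belongs to $F$ independently with probability at most $\rho$. A label outside $F$ has weight at least $1/2$, and every weight is at least $-\theta\ge-1/(2k)$. Thus $W<0$ implies $Y\subseteq F$.

The inequality $W<0$ also implies that some $j\in Y$ has $e_j^\circ=0$. If the outcome is unresolved, there must be at least two such labels, so $|F|\ge|Y|\ge2$. This cannot happen in the test step.

In a training step, apply Eq. (4) with $E=F\setminus\{j\}$ for each $j\in F$. This gives
$$
\Pr[Y\subseteq F\mid x,F]\le\frac{|F|}{k}(k-1)\pi L^{|F|-1}\le\pi L^{|F|}.
$$
Consequently,
$$
|\Delta|\le\pi\sum_{d\ge2}(k\rho L)^d\le2\pi(\rho L^2)^2=18\pi L^{12}\tau^2.\tag{12}
$$

**Type I trials.** These differ from the true law only in the exact entry. They accept the measure $\lambda XP^{\rm res}$, where
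$$
X=2^{\ell r}\,\mathbb I[\widehat A_yH=C],
$$
and the parameters are as follows.

- In the LPN case, $\ell=n$, $H=M$ and $C=0$.
- In the uniform case, $\ell=n+1$, $H=[M\mid\sigma^*]$ and $C=[\,0\mid b_y-A_y^+K_{v0}\,]$.

In the first case, $H$ is uniform given $(\xi,\sigma_v)$. In the second, it is uniform given $\xi$.

Mark each resolved outcome with $(\widehat A_y,C)$. In the true experiments, $\widehat A_y$ is fresh and uniform, so the first hypothesis of Lemma 3 holds. The second hypothesis is Eq. (11).

**Completing the proof.** One trial accepts the measure
$$
\tfrac12\big(\lambda(P^{\rm unres}+XP^{\rm res})+\Delta\big).
$$
The tilted process of Lemma 3 has step law $(P^{\rm unres}+XP^{\rm res})/Z$. Whenever $Z\ge1/2$, a trial accepts with probability at least $1/8$. The simulated step is then within total variation distance
$$
(7/8)^n+\frac{|\Delta|}{\lambda Z}\le(7/8)^n+4|\Delta|
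$$
of the tilted step.

Couple the two processes step by step, and apply Lemma 3 and Eq. (12). Up to a negligible term, the simulated transcript is within $72\,m_v\pi L^{12}\tau^2$ of the transcript of $\mathsf E_1$ in the LPN case, and of $\mathsf E_0$ in the uniform case. The simulator is efficient, so Assumption 1 makes its two cases indistinguishable. This proves Lemma 2. ∎
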